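# Stale Shadow Bids in Ad Cold Start: A Counterexample and Tight Bounds on Scheduled Bid Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shadow bidding helps new ads by adding one number to each ad's bid. These numbers are refreshed on a schedule, while the platform's click-through rate (CTR) predictor keeps changing. Ye et al. (2023) state that $O(T^{1/3})$ equally spaced re-solves of a dual program give regret $\tilde O(T^{2/3})$ over $T$ impressions. We show that their re-solving algorithm can have linear regret under their assumptions, with three ads and a least-squares predictor. We then determine how many updates are needed in the worst case over markets and admissible predictors. With $K\ge3$ ads, regret $\varepsilon T$ takes $\Theta(K/\varepsilon)$ equally spaced updates, or $\Theta(K\log(1/\varepsilon))$ updates on the best schedule fixed in advance. This holds when $Kd\le T^{0.9}$, where $d$ is the predictor's effective dimension, and $\varepsilon$ lies between a constant multiple of $(Kd\log T/T)^{1/3}$ and a small constant. The matching algorithm posts the mean of a Gibbs distribution over shadow bids. It needs no condition on ties, degeneracy, or the stability of the predictor.

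*Key words:* Cold Start Problem, Online Advertising, Bid-Price Control, Lower Bounds

## 1. Introduction

An advertising platform ranks ads by the product of a bid and a predicted CTR. The auction and the predictor serve the whole platform, so a cold start policy is easiest to deploy if it leaves both alone. The Shadow Bidding with Learning (SBL) algorithms of Ye et al. (2023) are built on this idea. Apart from some random exploration, they only add a shadow bid to each ad's own bid. The version tested in the field recomputes these bids once an hour.

Such a system runs on two clocks. Shadow bids stay fixed for an epoch, but predictions can change at every impression. A small change in the predictions has little effect on the value of an auction. It can have a large effect on who wins, and the cold start reward depends on who wins. This paper asks how often the bids must change when the predictor cannot be frozen. We make three contributions.

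**A Counterexample to Re-Solving.** Theorem 1(a) of Ye et al. bounds the regret of their re-solving algorithm, SBL-RS, by $O(T^{2/3}(K\log T)^{1/3}d^{1/2})$.[^1] We give a three-ad instance with $d=1$ on which its regret is at least $(1/32-o(1))T$. Randomizing the bids does not restore the guarantee. Every open-loop policy, meaning one that does not monitor its own deliveries, has worst-case regret $\Omega(T^{4/5})$.

**Lower Bounds for All Shadow Bidding Policies.** With $3\le K\le T$ ads and $B$ equal epochs, every policy has worst-case regret $\Omega(\min\{T,KT/B\})-\sqrt{KT}$. On any schedule fixed in advance, the bound is $\Omega(T2^{-80B/K})-\sqrt{KT}$. Both hold even if predictions are accurate to $1/T$.

**A Matching Algorithm.** The lower bounds come from a simple obstacle: one ad can take all the contested traffic of an epoch. Our main technical result is that no market and no admissible predictor creates a worse obstacle. Let $\gamma=(Kd\log T/T)^{1/3}$. For $Kd\le T^{0.9}$, we obtain regret $O(\gamma T+KT/B)$ on equal epochs and $O(\gamma T+Te^{-cB/K})$ on shrinking epochs, for an absolute constant $c>0$.

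Section 2 reviews related work, and Section 3 gives the model. Section 4 presents the lower bounds, Section 5 presents the algorithm, and Section 6 concludes. The proofs are in the appendices.

[^1]: Theorem, assumption, and appendix numbers refer to the manuscript version of Ye et al. The counterexample does not concern their mirror descent algorithm, which changes bids in every round, or their field results.

## 2. Literature Review

Our work relates to three streams of research: bid-price control, price-directed optimization, and log-concave sampling.

Ties have long been known to limit what prices can coordinate (Talluri and van Ryzin 1998, Hsu et al. 2016). Devanur and Hayes (2009) and Agrawal et al. (2014) remove ties by an arbitrarily small perturbation, and the latter need only logarithmically many price updates. Ye et al. adopt the same perturbation. Later work obtains low regret with infrequent re-solving or batching (Bumpensanti and Wang 2020, Li et al. 2024, Xu et al. 2024). In these allocation models, the values used to compute prices are also the values used to allocate, and the policies rely on primal solutions or on regularity of the value distribution. A changing predictor breaks this link.

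Dual gradient methods correct their errors through feedback (Balseiro et al. 2023), and batched versions are used in traffic allocation (Liu et al. 2026). Their standard analysis, applied to equal batches, calls for order $\varepsilon^{-2}$ updates. Offline decomposition methods tolerate approximate best responses and use $\tilde O(K/\varepsilon^2)$ price vectors with data-dependent weights (Grigoriadis and Khachiyan 1996, Garg and Könemann 2007). Cutting-plane methods depend logarithmically on $1/\varepsilon$, but they choose the weights after seeing the responses (Nemirovski et al. 2010). Impressions already served cannot be reweighted.

Rates of order $1/B$ are known when one selects the responses exactly, through the Steinitz lemma (Grinberg and Sevastyanov 1980). They are also known for herding toward an interior target (Bach et al. 2012). In our problem the weights are fixed in advance, the responses are inexact, and the target can lie on the boundary. Table 1 summarizes the comparison.

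**Table 1. Price Updates Needed for Accuracy $\varepsilon$**

| Method | Weights or epoch lengths | Updates |
|---|---|---|
| SBL-RS | equal | regret can be linear |
| Batched dual gradient, standard analysis | equal | $O(\varepsilon^{-2})$ for fixed $K$ |
| Offline decomposition | data-dependent | $\tilde O(K/\varepsilon^2)$ |
| This paper, in the range of Corollary 1 | equal | $\Theta(K/\varepsilon)$ |
| This paper, in the range of Corollary 1 | best preset schedule | $\Theta(K\log(1/\varepsilon))$ |

Our potential function comes from continuous exponential weights (Cover 1991). The mean of a Gibbs distribution also underlies the entropic barrier (Bubeck and Eldan 2015). We use the dimension bound on mean energy familiar from simulated annealing (Kalai and Vempala 2006), and the moment inequality of Borell (1974). The new step is Lemma 2, which shows that one price vector can safely serve an $\Omega(1/K)$ fraction of the remaining horizon.

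## 3. Background and Model

### 3.1. The Cold Start Model

We use the model of Ye et al. There are $K$ ads and $T\ge3$ rounds. Contexts $i_t$ are i.i.d. from a countable set, and ad $j$ has CTR $c_{ij}$ in context $i$. We call the context distribution together with the CTRs a *market*.

Ad $j$ has bid $b_j\in[0,1]$ and cold start reward $\beta_j\in(0,1]$. Each ad has a target of $\alpha T$ clicks, with $\alpha\in(0,1)$. If ad $j$ receives $V_j$ clicks in total, the platform earns
$$\Gamma(V)=\sum_j b_jV_j+\sum_j\beta_j\min\{V_j,\alpha T\}.$$

A *schedule* divides the horizon into at most $B\le T$ epochs. It is *preset* if it is fixed in advance, using $K,T,d,\alpha,b,\beta$ but not the market. It is *equal* if it has $B$ epochs whose lengths differ by at most one.

Let $\Lambda=\prod_j[0,\beta_j]$. Round $t$ proceeds as follows.

1. If an epoch begins, the policy posts shadow bids $\lambda\in\Lambda$. It also decides whether to explore in this round. Both choices may be random and may use everything from earlier rounds.
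2. The predictor releases estimates $\hat c^t_{ij}\in[0,1]$ for all $i$ and $j$.
3. A fresh context $i_t$ arrives. An exploration round shows a uniformly random ad. An auction round shows an ad maximizing $\hat c^t_{i_tj}(b_j+\lambda_j)$, with ties broken by index.
4. The displayed ad $a_t$ receives a click $z_t\sim\mathrm{Bernoulli}(c_{i_ta_t})$.

The predictor is constrained only by Assumption 2 of Ye et al., which we restate with the constant absorbed into $d\ge1$. As in their proof, $n_j^t$ counts the exploration displays of ad $j$ before round $t$.

**Assumption 1 (Prediction Oracle).** *For every $j$, $t$, and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_i|\hat c^t_{ij}-c_{ij}|\le\sqrt{d\log(2/\delta)/n_j^t}.$$

Ye et al. also assume that each context has small probability, and that at most $K$ contexts are tied under any shadow bids. We use these conditions in the form stated in their Appendix B.2. Our counterexample satisfies both, and our algorithm needs neither.

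### 3.2. Definition of Regret

A fluid allocation assigns each context a distribution over ads and produces click rates $v_j$. Let $\mathsf{OPT}$ be the largest value of $\sum_j(b_jv_j+\beta_j\min\{v_j,\alpha\})$. The regret is
$$\mathsf{Reg}=T\cdot\mathsf{OPT}-\mathbb E\,\Gamma(V)\le2T.$$
Write $h(\lambda)=\mathbb E_i\max_jc_{ij}(b_j+\lambda_j)$. Weak duality gives
$$\mathsf{OPT}\le h(\lambda)+\alpha\sum_j(\beta_j-\lambda_j)\qquad\text{for all }\lambda\in\Lambda.\tag{1}$$

SBL-RS explores with probability $\epsilon_t=\min\{1,(K\log t/t)^{1/3}\}$. Every $m$ rounds it minimizes the right side of (1), using the current predictions and the empirical context distribution. The guarantee of Ye et al. allows any $m=O(T^{2/3})$.

## 4. Limits of Shadow Bidding

### 4.1. A Counterexample to Re-Solving

For small $w>0$, define the instance $\mathcal M_w$ as follows. The context $x$ is uniform on the midpoints of $4T$ equal subintervals of $[-w,w]$. There are three ads, with
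$$c_x=\left(\tfrac12+x,\ \tfrac12,\ 0\right),\qquad b=\left(\tfrac14,\ \tfrac12,\ \tfrac12\right),\qquad\beta=2b.$$
The target is
$$\alpha=\mathbb E\left[\left(\tfrac12+x\right)\mathbf 1\{x>w/2\}\right]=\tfrac18+O(w).$$
The optimal allocation gives ad 1 the top quarter of the contexts and gives ad 2 the rest.

The *least-squares predictor* knows the CTRs of ads 2 and 3 and fits the intercept for ad 1. It predicts $\hat c^t_{x1}=Y^t+x$, where $Y^t$ is the average of $z-x$ over earlier exploration displays of ad 1, projected onto $[1/4,3/4]$. With no data, $Y^t=1/2$. Hoeffding's inequality gives Assumption 1 with $d=1$ under SBL-RS. Each context has probability $1/(4T)$, and at most one context is tied under any bids.

**Theorem 1 (Linear Regret).** *Let $0<w\le1/T$ and $T^{1/3}\le m=o(T)$. On $\mathcal M_w$ with the least-squares predictor, SBL-RS with epoch length $m$ has regret at least $(1/32-o(1))T$.*

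Each re-solve puts the auction's threshold inside a narrow band of predicted CTRs. The band then moves, and it is about equally likely to move up or down. Ad 1 therefore receives about half of the traffic instead of a quarter.

The gap in the original proof is in the last paragraph of its Appendix B.3, which passes from re-solving in every round to re-solving in epochs. Estimation error does remain of the same order during an epoch. However, the complementary slackness argument requires the bids to be optimal for the predictions that the auction actually uses.

One might try to repair the algorithm by randomizing its bids. Call a policy *open-loop* if, for some fixed set $R$ of at most $2T/3$ rounds, its decisions depend only on:

- the true market and the past contexts;
- the outcomes of exploration rounds;
- the predictions released in rounds of $R$;
- private randomness.

Such a policy may post fresh random bids in every round. SBL-RS is open-loop for every $m\ge2$ and every exploration rate.

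**Theorem 2 (Feedback Is Necessary).** *Let $w=T^{-1/5}$. For every open-loop policy, some predictor satisfying Assumption 1 with $d=1$ causes regret $\Omega(T^{4/5})$ on $\mathcal M_w$.*

### 4.2. Lower Bounds for All Policies

**Theorem 3 (The Cost of Stale Bids).** *Let $3\le K\le T$ and $c_0=1/960$. There are parameters $\alpha$, $b$, and $\beta=2b$, depending only on $K$, with the following property. For every policy, some market and some predictor with error at most $1/T$ give:*

*(a) $\mathsf{Reg}\ge c_0\min\{T,KT/B\}-\sqrt{KT}$, if the schedule is equal;*

*(b) $\mathsf{Reg}\ge c_0T\,2^{-80B/K}-\sqrt{KT}$, if the schedule is preset;*

*(c) $\mathsf{Reg}\ge c_0T-\sqrt{KT}$, if $B\le K/10$, even when the policy chooses its update times online.*

In the hard market, order $K$ ads each need a small share of a common pool of users. An epoch much longer than this share cannot supply it accurately. The share is unknown when the schedule is set, so the schedule needs order $K$ epochs per scale on average.

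## 5. Cold Start Algorithm

### 5.1. Shadow Bidding with Gibbs Re-Solving

Let $C_0\ge1$ be the absolute constant in Borell's inequality, stated in Appendix B.1. Set
$$\kappa=\frac1{32C_0},\qquad\gamma=\left(\frac{Kd\log T}{T}\right)^{1/3},\qquad n_0=\lceil\gamma T\rceil,\qquad\eta=\min\left\{\gamma,\frac{\kappa B}{64\gamma T}\right\}.$$

> **Shadow Bidding with Gibbs Re-Solving (SB-G)**
>
> **Step 1.** Explore in rounds $1,\dots,n_0$ and in no others. Use zero shadow bids through the epoch containing round $n_0$.
>
> **Step 2.** After round $n_0$, store the convex function
> $$\hat h(\lambda)=\frac1{n_0}\sum_{t\le n_0}\max_j\hat c^{\,n_0}_{i_tj}(b_j+\lambda_j).$$
>
> **Step 3.** At the start of each later epoch, let $n$ be the number of rounds left and $S_j$ the clicks of ad $j$ so far. Define
> $$F(\lambda)=n\hat h(\lambda)+\sum_j\left[(b_j+\lambda_j)S_j+\alpha T(\beta_j-\lambda_j)\right].$$
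> Post the mean $\bar\lambda$ of the distribution $\mu$ on $\Lambda$ with density proportional to $e^{-\eta F}$.

The function $F$ is the dual objective for the remaining horizon. SB-G thus makes two changes to the re-solving step: it accounts for delivered clicks, and it averages over near-minimizers. The stored predictions are used only to compute bids. The auctions continue to use the live predictor.

The distribution $\mu$ is log-concave, so its mean can be approximated in polynomial time by sampling (Lovász and Vempala 2007). An error of $\gamma$ in each coordinate changes only the constants below.

We also define a *shrinking schedule*. Its first epoch consists of the $n_0$ exploration rounds. After that, with $n$ rounds left, the next epoch has length
$$\min\{\lceil3T/B\rceil,\ \lfloor\kappa n/K\rfloor\}.$$
Once this number is zero, or $B-1$ epochs have been used, a final epoch takes all remaining rounds.

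### 5.2. Analysis of the Regret Bound

**Theorem 4 (Matching Upper Bounds).** *There are absolute constants $C,c>0$ such that the following holds. Suppose Assumption 1 holds and $Kd\le T^{0.9}$. For every market and all $\alpha,b,\beta$, SB-G satisfies:*

*(a) $\mathsf{Reg}\le C(\gamma T+KT/B)$ on an equal schedule;*

*(b) $\mathsf{Reg}\le C(\gamma T+Te^{-cB/K})$ on the shrinking schedule.*

The proof tracks a soft minimum of $F$. An epoch of length $m$ replaces $m\hat h$ by an affine function that records the delivered clicks. Up to prediction error and sampling noise, this affine function lies below $m\hat h$ and touches it at $\bar\lambda$. Because $\bar\lambda$ is the mean of $\mu$, the gap between the two is small on average, however the predictor resolves close auctions. Log-concavity turns this into a bound on the exponential moment whenever $m\le\kappa n/K$.

**Corollary 1 (Number of Updates).** *There are absolute constants $C',c'>0$ such that the following holds. Let $K\ge3$, $Kd\le T^{0.9}$, and $C'\gamma\le\varepsilon\le c'$. The least number of updates that guarantees regret at most $\varepsilon T$ on all instances satisfying Assumption 1 is $\Theta(K/\varepsilon)$ on equal schedules. Over all preset schedules, it is $\Theta(K\log(1/\varepsilon))$.*

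The corollary follows from Theorems 3 and 4 because $\sqrt{KT}\le\gamma T$. In its range, attaining the regret bound of Ye et al. on an equal schedule takes
$$\Theta\left(K^{2/3}T^{1/3}(\log T)^{-1/3}d^{-1/2}\right)$$
updates. Their budget of $O(T^{1/3})$ equally spaced updates is therefore enough for fixed $K$, once the algorithm is changed. No policy can achieve their bound on that budget when $K^2/(d^{3/2}\log T)\to\infty$. With shrinking epochs, $O(K\log T)$ updates suffice.

## 6. Discussion and Conclusion

An accurate predictor does not ensure that dual prices deliver the planned traffic. Under the prediction oracle assumption, shadow bidding needs feedback, and its worst-case update budget grows linearly with the number of ads. The timing of the updates also matters. Concentrating them near the deadline reduces the dependence on accuracy from $1/\varepsilon$ to $\log(1/\varepsilon)$.

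These conclusions concern policies that act through per-ad bids and uniform exploration. A platform that can freeze its predictor or assign impressions directly has more options. We have not addressed whether the learning term $\gamma T$ is optimal. For update times chosen online, our bounds leave a gap between $\Omega(K)$ and $O(K\log(1/\varepsilon))$.

## References

Agrawal, S., Z. Wang, Y. Ye. 2014. A dynamic near-optimal algorithm for online linear programming. *Operations Research* **62**(4).

Bach, F., S. Lacoste-Julien, G. Obozinski. 2012. On the equivalence between herding and conditional gradient algorithms. *ICML*.

Balseiro, S., H. Lu, V. Mirrokni. 2023. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research* **71**(1).

Borell, C. 1974. Convex measures on locally convex spaces. *Arkiv för Matematik* **12**.

Brazitikos, S., A. Giannopoulos, P. Valettas, B.-H. Vritsiou. 2014. *Geometry of Isotropic Convex Bodies*. AMS.

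Bubeck, S., R. Eldan. 2015. The entropic barrier: A simple and optimal universal self-concordant barrier. *COLT*.

Bumpensanti, P., H. Wang. 2020. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* **66**(7).

Cover, T. 1991. Universal portfolios. *Mathematical Finance* **1**(1).

Devanur, N., T. Hayes. 2009. The adwords problem: Online keyword matching with budgeted bidders under random permutations. *EC*.

Garg, N., J. Könemann. 2007. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing* **37**(2).

Grigoriadis, M., L. Khachiyan. 1996. Coordination complexity of parallel price-directive decomposition. *Mathematics of Operations Research* **21**(2).

Grinberg, V., S. Sevastyanov. 1980. Value of the Steinitz constant. *Functional Analysis and Its Applications* **14**.

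Hsu, J., J. Morgenstern, R. Rogers, A. Roth, R. Vohra. 2016. Do prices coordinate markets? *STOC*.

Kalai, A., S. Vempala. 2006. Simulated annealing for convex optimization. *Mathematics of Operations Research* **31**(2).

Li, G., Z. Wang, J. Zhang. 2024. Infrequent resolving algorithm for online linear programming. Preprint.

Liu, K., et al. 2026. RADA: Residual-aware dual adaptation for online traffic allocation in e-commerce. arXiv:2612.01571.

Lovász, L., S. Vempala. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* **30**(3).

Nemirovski, A., S. Onn, U. Rothblum. 2010. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research* **35**(1).

Talluri, K., G. van Ryzin. 1998. An analysis of bid-price controls for network revenue management. *Management Science* **44**(11).

Xu, H., P. Glynn, Y. Ye. 2024. Online linear programming with batching. Preprint.

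Ye, Z., D. J. Zhang, H. Zhang, R. Zhang, X. Chen, Z. Xu. 2023. Cold start to improve market thickness on online advertising platforms: Data-driven algorithms and field experiments. *Management Science*. doi:10.1287/mnsc.2022.4550.

## Appendix A: Proofs of the Lower Bounds

### A.1. A Regret Identity

Call $\lambda^*\in\Lambda$ *supporting* if some fluid allocation satisfies two conditions. First, it gives each context only to ads maximizing $c_{ij}(b_j+\lambda_j^*)$. Second, it has $v_j\ge\alpha$ when $\lambda_j^*<\beta_j$, and $v_j\le\alpha$ when $\lambda_j^*>0$.

Define the nonnegative *slacks* and *penalties*
$$s_t=\max_jc_{i_tj}(b_j+\lambda_j^*)-c_{i_ta_t}(b_{a_t}+\lambda^*_{a_t}),$$
$$P_j=\lambda_j^*(V_j-\alpha T)^++(\beta_j-\lambda_j^*)(\alpha T-V_j)^+.$$

**Lemma 1.** *If $\lambda^*$ is supporting, then $\mathsf{Reg}=\mathbb E\sum_ts_t+\mathbb E\sum_jP_j$.*

*Proof.* Checking the cases $V_j\ge\alpha T$ and $V_j<\alpha T$ gives
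$$\Gamma(V)=\sum_j(b_j+\lambda_j^*)V_j+\alpha T\sum_j(\beta_j-\lambda_j^*)-\sum_jP_j.$$
For the supporting allocation, take $V=Tv$. The penalties vanish and the first sum is $Th(\lambda^*)$, so (1) is an equality at $\lambda^*$. Under any policy, the first sum has expectation $Th(\lambda^*)-\mathbb E\sum_ts_t$. Subtracting proves the claim. □

In $\mathcal M_w$, the vector
$$\lambda^*=\left(\frac1{2(1+w)}-\frac14,\ 0,\ 1\right)$$
supports the allocation that shows ad 1 when $x>w/2$ and ad 2 otherwise. Indeed, the score of ad 1 minus that of ad 2 is $(x-w/2)/(2+2w)$, and the click rates are $(\alpha,3/8,0)$.

### A.2. Proof of Theorem 1

Fix $\delta>0$. Consider a round $t\ge\delta T$ whose most recent re-solve, in round $\tau$, satisfies $t-\tau\ge\delta m$. There are at least $(1-2\delta-o(1))T$ such rounds. All limits below are uniform over them.

*Step 1: the re-solve places the threshold in $[-w,w]$.* With probability tending to one, $|Y^\tau-1/2|\le0.01$. Assume this holds. Let $\lambda$ be any minimizer of the empirical dual in round $\tau$, and define $\theta$ by
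$$(Y^\tau+\theta)(b_1+\lambda_1)=\tfrac12(b_2+\lambda_2).$$

Suppose $\theta>w$. Then ad 2 wins every context strictly. The partial derivatives of the dual in $\lambda_1$ and $\lambda_2$ are $-\alpha<0$ and $1/2-\alpha>0$. Optimality forces $\lambda_1=1/2$ and $\lambda_2=0$. This gives $Y^\tau+\theta=1/3$, a contradiction.

Suppose $\theta<-w$. Then ad 1 wins every context strictly, and the two derivatives have the opposite signs. Hence $\lambda_1=0$ and $\lambda_2=1$. This gives $Y^\tau+\theta=3$, again a contradiction.

Thus $|\theta|\le w$. In particular, ad 1 wins the auction in round $t$ whenever $Y^t-Y^\tau>2w$.

*Step 2: the predictor moves.* Let $n=n_1^\tau$ and $n'=n_1^t-n_1^\tau$. These are sums of independent indicators. Since $\epsilon_t$ is nonincreasing for $t\ge3$,
$$\delta m\epsilon_T/3\le\mathbb En'\le m\epsilon_\tau/3,\qquad\mathbb En\ge(\tau-3)\epsilon_\tau/3.$$
We have $m\epsilon_T\to\infty$ and $m/\tau\to0$. Therefore $n'\to\infty$ and $n'/n\to0$ in probability.

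Let $y_1,\dots,y_{n'}$ be the new observations of $z-x$. Given the exploration choices, they are i.i.d. and bounded, with mean $1/2$ and variance tending to $1/4$. With probability tending to one, the projection is inactive at both times. In that case,
$$\frac{n+n'}{\sqrt{n'}}(Y^t-Y^\tau)=\frac1{\sqrt{n'}}\sum_{r=1}^{n'}\left(y_r-\tfrac12\right)-\sqrt{n'}\left(Y^\tau-\tfrac12\right).$$
The first term converges to $N(0,1/4)$ by the Berry–Esseen theorem. The second is $O_P(\sqrt{n'/n})$ and vanishes. Also, $2w(n+n')/\sqrt{n'}\le2/\sqrt{n'}\to0$. Hence $\mathbb P(Y^t-Y^\tau>2w)\to1/2$.

*Step 3: regret.* Round $t$ explores with vanishing probability. So ad 1 receives a click in that round with probability at least $1/4-o(1)$. Since $\delta$ is arbitrary, $\mathbb EV_1\ge(1/4-o(1))T$. By Lemma 1,
$$\mathsf{Reg}\ge\lambda_1^*(\mathbb EV_1-\alpha T)\ge(1/32-o(1))T.\qquad\square$$

### A.3. Proof of Theorem 2

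Take $T$ large and put $\zeta=w^2/2\le w/20$. Call a round *biased* if it is outside $R$ and at most $T^{4/5}$ exploration rounds precede it.

For $\sigma\in\{+1,-1\}$, let predictor $\sigma$ add $\sigma\zeta$ to the CTR of ad 1 in biased rounds. It is exact otherwise. Both predictors satisfy Assumption 1 with $d=1$, because $\zeta\le\sqrt{\log2/T^{4/5}}$.

Couple the two runs so that they share contexts, private randomness, and exploration outcomes. An open-loop policy then posts the same bids and explores in the same rounds in both runs. Define $\theta_t$ from the bids in round $t$ by
$$(\tfrac12+\theta_t)(b_1+\lambda_1)=\tfrac12(b_2+\lambda_2).$$
In a biased auction, ad 1 wins if $x+\sigma\zeta>\theta_t$ and loses if $x+\sigma\zeta<\theta_t$. In every round, its click probability is at least as large in run $+$ as in run $-$. Each biased auction falls into one of three cases.

- If $|\theta_t|\le3w/4$, the contexts with $|x-\theta_t|<\zeta$ have probability at least $w/4$. They go to ad 1 only in run $+$. Its click probabilities in the two runs differ by at least $w/16$.
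- If $\theta_t>3w/4$, the contexts in $[0.6w,0.7w]$ go to ad 2 in both runs. They have probability at least $1/25$ and slack at least $w/30$.
- If $\theta_t<-3w/4$, the contexts in $[0,0.4w]$ go to ad 1 in both runs. The same probability and slack bounds hold.

An exploration round has expected slack at least $1/12$, since it shows ad 3 with probability $1/3$. Moreover, $P_1\ge|V_1-\alpha T|/5$, so
$$\mathbb E_+P_1+\mathbb E_-P_1\ge\tfrac15(\mathbb E_+V_1-\mathbb E_-V_1).$$

Let $X$ count exploration rounds and $X'$ count biased auctions. Lemma 1 gives
$$\mathsf{Reg}_++\mathsf{Reg}_-\ge\tfrac1{400}\,\mathbb E[X+wX'].$$
On every path, either $X>T^{4/5}$ or $X'\ge T/3-T^{4/5}$. The right side is therefore $\Omega(T^{4/5})$. □

### A.4. Proof of Theorem 3

*The market.* Let $k=\lfloor K/3\rfloor\ge K/5$ and $\alpha=1/(5k)$. There are $k$ *new* ads with bid $1/4$ and one *mature* ad with bid $1/2$. The remaining ads, at least $K/3$ of them, have bid $1/2$ and CTR zero. Set $\beta=2b$.

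Fix $q\in(0,2\alpha T]$, to be chosen from the schedule. Each new ad has a private context of probability $p=2\alpha-q/T$. In that context its CTR is $1/2$ and all other CTRs are zero. The remaining probability $s=1-kp\ge3/5$ belongs to a shared context, in which all new ads and the mature ad have CTR $1/2$. Contexts can be split into identical copies if small probabilities are desired.

Give each new ad its private context and mass $q/T$ of the shared context, and give the rest to the mature ad. New ads then have click rate $\alpha$, and the mature ad has rate $3/10>\alpha$. This allocation is supported by $\lambda_j^*=1/4$ for new ads, $0$ for the mature ad, and $1$ for the others.

Each exploration round has expected slack at least $1/12$. With $X$ the number of such rounds, Lemma 1 gives
$$\mathsf{Reg}\ge\frac1{12}\,\mathbb E\Big[X+\sum_{j\text{ new}}|V_j-\alpha T|\Big].\tag{2}$$

*The predictor.* After bids are posted, the predictor adds an independent uniform variable on $[0,1/T]$ to each positive CTR in the shared context. It keeps these values for the epoch and is exact elsewhere.

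Almost surely, a single ad strictly wins all the shared auctions of an epoch. The tie-breaking rule is therefore irrelevant. A sufficiently small context-level perturbation changes this conclusion with arbitrarily small probability.

*Deliveries.* Let $N_j$ be the total length of the epochs won by new ad $j$, and let $\bar V_j$ be the sum of its conditional click probabilities. In an auction round, its click probability is $(p+s)/2$ if it won the epoch and $p/2$ otherwise. Exploration changes the vector of these probabilities by at most $1$ in $\ell_1$ norm. Hence
$$\sum_{j\text{ new}}\left|\bar V_j-(pT+sN_j)/2\right|\le X.$$
Martingale orthogonality and the Cauchy–Schwarz inequality give
$$\sum_{j\text{ new}}\mathbb E|V_j-\bar V_j|\le\sum_{j\text{ new}}\sqrt{\mathbb E\bar V_j}\le\sqrt{KT}.$$
Since $(pT+sN_j)/2-\alpha T=(sN_j-q)/2$, inequality (2) yields
$$\mathsf{Reg}\ge\frac1{24}\mathbb ED-\sqrt{KT},\qquad D=\sum_{j\text{ new}}|sN_j-q|.\tag{3}$$

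Let $L(q)$ be the total length of the epochs shorter than $4q$. An ad that wins an epoch of length at least $4q$ contributes at least $q$ to $D$. Every other new ad contributes at least $q-N_j$. Thus
$$D\ge kq-L(q).\tag{4}$$

*Part (a).* Every epoch has length at least $T/(2B)$. Take $q=\min\{T/(8B),2\alpha T\}$. Then $L(q)=0$, so $D\ge\min\{KT/B,T\}/40$. Apply (3).

*Part (b).* Let $J=\lfloor16B/k\rfloor$ and $q_r=2\alpha T\,2^{-r}$ for $r=0,\dots,J$. Summing a geometric series for each epoch length $m$ gives
$$\sum_{r=0}^J\frac{L(q_r)}{q_r}=\sum_{\text{epochs}}m\sum_{r:\,q_r>m/4}\frac1{q_r}\le8B.$$
Since $J+1>16B/k$, some $r$ has $L(q_r)\le kq_r/2$. Take $q=q_r$. By (4),
$$D\ge kq_J/2\ge(T/5)\,2^{-80B/K}.$$
Apply (3).

*Part (c).* The derivation of (3) allows update times chosen online. Take $q=2\alpha T$. Since $B\le k/2$, at least $k/2$ new ads win no epoch. Hence $D\ge T/5$. □

## Appendix B: Proof of the Upper Bounds

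### B.1. One Epoch

We use the following form of Borell's inequality (Borell 1974; see Brazitikos et al. 2014, Section 2.4). There is an absolute constant $C_0\ge1$ such that, if a real random variable $Z$ has a log-concave law and $\mathbb E|Z|\le a$, then
$$\mathbb E\,e^{|Z|/(C_0a)}\le2.\tag{5}$$
Constants count as log-concave. An affine function of a log-concave random vector has a log-concave law.

**Lemma 2.** *Let $f$ be continuous and convex on $\Lambda$, and let $n,m>0$. Let $\mu$ have density proportional to $e^{-nf-A_1}$ on $\Lambda$, with $A_1$ affine, and let $\bar\lambda$ be its mean. Suppose $H=mf+A_2$ is nonnegative on $\Lambda$, with $A_2$ affine. If*
$$u:=Km/n+H(\bar\lambda)\le1/(8C_0),$$
*then $\log\mathbb E_\mu e^{2H}\le8C_0u$.*

*Proof.* Let $\lambda_0$ minimize $nf+A_1$, and let $U\ge0$ be this function minus its minimum. For $r\in[0,1)$, convexity gives
$$U\big(\lambda_0+(1-r)(\lambda-\lambda_0)\big)\le(1-r)U(\lambda).$$
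A change of variables then shows that $\int_\Lambda e^{-(1-r)U}\le(1-r)^{-K}\int_\Lambda e^{-U}$. Equivalently,
$$\mathbb E_\mu e^{rU}\le(1-r)^{-K}.\tag{6}$$
Both sides equal $1$ at $r=0$. Comparing derivatives there gives $\mathbb E_\mu U\le K$.

The function $A=H-(m/n)U$ is affine. Therefore
$$\mathbb E_\mu A=A(\bar\lambda)\le H(\bar\lambda),$$
which implies $\mathbb E_\mu H\le u$. Since $H$ and $U$ are nonnegative,
$$\mathbb E_\mu|A|\le\mathbb E_\mu H+(m/n)\mathbb E_\mu U\le2u.$$
Apply (5), and then Jensen's inequality with exponent $8C_0u\le1$. This gives
$$\log\mathbb E_\mu e^{4|A|}\le8C_0u\log2.$$
Since $4m/n\le1/2$, inequality (6) gives $\log\mathbb E_\mu e^{4(m/n)U}\le8Km/n\le8u$. By the Cauchy–Schwarz inequality,
$$\log\mathbb E_\mu e^{2H}\le4u+4C_0u\log2\le8C_0u.\qquad\square$$

### B.2. Preliminaries

Because $\mathsf{Reg}\le2T$, we may assume that $T$ exceeds any absolute constant. The condition $Kd\le T^{0.9}$ then gives
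$$\gamma\log T\le T^{-1/40}.\tag{7}$$
Put $g=16\gamma$. For an auction round, define the affine functions
$$\ell_t(\lambda)=z_t(b_{a_t}+\lambda_{a_t}),\qquad\bar\ell_t(\lambda)=\mathbb E[\ell_t(\lambda)\mid\mathcal F_t].$$
Here $\mathcal F_t$ contains everything determined before context $i_t$ arrives, including $\hat c^t$. Both functions take values in $[0,2]$, and $\bar\ell_t\le h$ on all of $\Lambda$.

**Lemma 3.** *There is an event $\mathcal E$ of probability $1-O(1/T)$ on which $\sup_\Lambda|\hat h-h|\le g$ and every auction round satisfies $\bar\ell_t(\bar\lambda)\ge h(\bar\lambda)-g$ at its posted bids $\bar\lambda$.*

*Proof.* We have $n_0/K\ge d\log T/\gamma^2$. By a Chernoff bound, with probability $1-O(1/T)$ every ad has at least $n_0/(3K)$ exploration displays before round $n_0$.

Apply Assumption 1 with $\delta=T^{-3}$ and take a union bound over ads and rounds. With probability $1-O(1/T)$, all predictions from round $n_0$ onward have error at most $4\gamma$. Each predicted score then has error at most $8\gamma$. The true score of an auction's winner is thus within $16\gamma$ of the best, in every context. This proves the claim about $\bar\ell_t$.

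Let $h_0$ be defined like $\hat h$, but with the true CTRs. Then $|\hat h-h_0|\le8\gamma$. For fixed $\lambda$, Hoeffding's inequality gives
$$\mathbb P\big(|h_0(\lambda)-h(\lambda)|>3\gamma\big)\le2e^{-9n_0\gamma^2/2}\le2T^{-9K/2}.$$
Both $h_0$ and $h$ are $1$-Lipschitz in the maximum norm. Take a union bound over a $1/T$-net of $\Lambda$ with at most $(T+1)^K$ points. With probability $1-O(1/T)$, this gives $\sup|h_0-h|\le3\gamma+2/T\le4\gamma$. Hence $\sup|\hat h-h|\le12\gamma\le g$. □

### B.3. Proof of Theorem 4

Let $\tau$ be the last round of the epoch containing round $n_0$. At every epoch boundary from then on, including the end of the horizon, define $F$ as in SB-G and set
$$\Psi=-\frac1\eta\log\left(\frac1{\operatorname{vol}\Lambda}\int_\Lambda e^{-\eta F}\right).$$

*Step 1: the initial potential.* We always have $\Psi\ge\min F\ge0$. On $\mathcal E$, inequality (1) and the bound $h\le2$ show that, after round $\tau$,
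$$\Psi\ge T\cdot\mathsf{OPT}-2\tau-gT.\tag{8}$$

*Step 2: the final potential.* At the end of the horizon, $F$ is affine and its minimum is $\Gamma(V)$. Each of its slopes has absolute value at most $T$. Shrink $\Lambda$ toward a minimizer by the factor $1/(KT)$. On the resulting box, $F\le\Gamma(V)+1$. Therefore
$$\Psi\le\Gamma(V)+1+\frac K\eta\log(KT).\tag{9}$$

*Step 3: the loss in one epoch.* Consider an epoch of length $m$ that starts with $n$ rounds left. It replaces $F$ by $F-G-M$, where
$$G=m\hat h-\sum_t\bar\ell_t,\qquad M=\sum_t(\bar\ell_t-\ell_t),$$
and the sums run over the epoch. By the Cauchy–Schwarz inequality, the decrease in $\Psi$ satisfies
$$\frac1\eta\log\mathbb E_\mu e^{\eta(G+M)}\le\frac1{2\eta}\log\mathbb E_\mu e^{2\eta G}+\frac1{2\eta}\log\mathbb E_\mu e^{2\eta M}.\tag{10}$$

Condition on the start of the epoch, which fixes $\mu$. For each $\lambda$, the quantity $M(\lambda)$ is a sum of martingale differences with conditional ranges of length at most $2$. Hoeffding's lemma gives $\mathbb E e^{2\eta M(\lambda)}\le e^{2\eta^2m}$. By Fubini's theorem and Jensen's inequality, the last term in (10) has expectation at most $\eta m$.

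The first term on the right of (10) is always at most $2m$, because $G\le2m$. Call the epoch *short* if $m\le\kappa n/K$ and $m\le4T/B$. For a short epoch we can do better. On $\mathcal E$, Lemma 3 and the inequality $\bar\ell_t\le h$ give
$$G\ge-gm\ \text{ on }\Lambda,\qquad G(\bar\lambda)\le2gm.$$
Apply Lemma 2 with $f=\eta\hat h$ and $H=\eta(G+gm)$. The choice of $\eta$ gives $\eta gm\le\kappa$, so
$$u\le Km/n+3\eta gm\le4\kappa=1/(8C_0).$$
Since $\eta G\le H$, we obtain
$$\frac1{2\eta}\log\mathbb E_\mu e^{2\eta G}\le4C_0\left(\frac{Km}{\eta n}+3gm\right).\tag{11}$$
This holds on every path in $\mathcal E$, so the predictor may react to the bids and to the clicks within the epoch.

*Step 4: summation.* Over all epochs, $\sum m/n\le\sum_{r=1}^T1/r\le1+\log T$. Let $W$ be the total length of the epochs after round $\tau$ that are not short. The complement of $\mathcal E$ contributes $O(1)$ in expectation. Combining (8)–(11) gives
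$$\mathsf{Reg}=O\left(\tau+W+\gamma T+\frac{K\log T}{\eta}\right).$$
We have $K\log T\le\gamma^3T\le\gamma^2T$. Substituting the value of $\eta$ therefore yields
$$\mathsf{Reg}=O\left(\tau+W+\gamma T+\gamma\log T\cdot\frac{KT}B\right).\tag{12}$$

*Part (a).* Every epoch has length at most $2T/B$, so $\tau\le n_0+2T/B$. An epoch that is not short begins with fewer than $2KT/(\kappa B)$ rounds left. Hence $W\le2KT/(\kappa B)$. Inequalities (7) and (12) prove the claim.

*Part (b).* We may assume $B\ge6K$, since otherwise the bound is trivial. Here $\tau=n_0$, and every later epoch except possibly the last is short.

At most $B/3$ epochs have length $\lceil3T/B\rceil$. Each other intermediate epoch has length $\lfloor\kappa n/K\rfloor\ge\kappa n/(2K)$. If all $B$ epochs are used, there are at least $2B/3-2\ge B/3$ epochs of this second kind. If the schedule stops earlier, fewer than $K/\kappa$ rounds remain. Thus
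$$W\le Te^{-\kappa B/(6K)}+K/\kappa,$$
and $K\le\gamma T$.

It remains to bound the last term in (12). If $B/K\ge\log T$, it is at most $\gamma T$. Otherwise, (7) bounds it by $T^{1-1/40}\le Te^{-B/(40K)}$. This proves part (b) with $c=\kappa/6$. □
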